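# The optimal complexity of gradient methods whose step sizes use only directional secant curvature

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Secant quotients are often used to estimate an unknown Lipschitz constant $L\ge1$. We determine the cost of letting them replace the line search in the gradient method, for smooth convex functions in arbitrary dimension. With $\|y\|/\|s\|$ the cost is polynomial in $L$. No deterministic rule that sees only $s^Ty/\|s\|^2$ and the modified secant correction $\theta/\|s\|^2$ has polynomial cost. Let $\psi(L)=\ln^{(4)}L/\ln^{(7)}L$, where $\ln^{(j)}$ is the $j$-fold logarithm. We construct such a rule, with bounded steps, that reaches the error $\varepsilon L\|x_0-x^*\|^2$ in $L^{(1+o(1))\psi(L)}/\varepsilon$ iterations. For fixed $\varepsilon<1/2$, every such rule with bounded steps needs $L^{(1-o(1))\psi(L)}$ iterations along a sequence $L\to\infty$. For unbounded steps the lower bound holds with half the exponent.

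**KEYWORDS:** convex optimization; gradient method; secant equations; Lipschitz constant estimation; lower complexity bound

## I. INTRODUCTION

The gradient method for minimizing a smooth function $f$ is the conjugate gradient iteration with $\beta_k=0$:

$$x_{k+1}=x_k-\alpha_kg_k,\qquad g_k=\nabla f(x_k). \tag{1.1}$$

A safe step size is of order $1/L$, where the Lipschitz constant $L$ of $\nabla f$ is usually unknown. With $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, three familiar estimates of $L$ are

$$\frac{\|y_k\|}{\|s_k\|},\qquad \frac{\|y_k\|^2}{s_k^Ty_k},\qquad \ell_k=\frac{s_k^Ty_k}{\|s_k\|^2}. \tag{1.2}$$

Following [2], Shi, Chen and Zhu [1] use the running maximum of one of them to start the Armijo search in a conjugate gradient method. They call the variants A1, A2 and A3 and treat them alike. They also modify the secant equation using the quantity of Zhang, Deng and Chen [3],

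$$\theta_k=6(f_k-f_{k+1})+3(g_k+g_{k+1})^Ts_k,\qquad \vartheta_k=\theta_k/\|s_k\|^2. \tag{1.3}$$

(In [1] the sum of the gradients is printed as a difference.) Their modified equation assigns the curvature $\ell_k+|\vartheta_k|$ to the direction $s_k$.

The estimates are meant to save trial steps, and the largest possible saving is to accept every first trial. We ask what this costs for (1.1) on convex functions.

The reciprocals of the last two quotients in (1.2) are the Barzilai–Borwein steps [4], which can cycle without a safeguard [5]. Convergent methods without line search are known for the first quotient [6, 7] and for the second [8]. The auto-conditioned method of Lan, Li and Xu [9] uses

$$2(f_{k+1}-f_k-g_k^Ts_k)/\|s_k\|^2=\ell_k-\vartheta_k/3. \tag{1.4}$$

On a compact domain it pays only an additive logarithm for underestimating $L$. Yagishita and Ito [10] remove compactness, with a constant that depends on the lengths of the unsuccessful steps. Lower bounds such as [11] concern predetermined steps with $L$ known.

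In this paper we consider all deterministic rules based on $\ell_k$ and $\vartheta_k$. Unlike the estimates of A1 and A2, this information never gives polynomial complexity in $L$. Among rules with bounded steps, the smallest exponent of $L$ attainable for all large $L$ is asymptotically

$$\psi(L)=\frac{\ln^{(4)}L}{\ln^{(7)}L}.$$

Sections II and III give a rule that attains it without using $\vartheta_k$. Section IV proves the lower bound.

## II. NEW STEP SIZE RULE

We make the following assumptions.

**H 2.1** *The function $f$ is convex on a Euclidean space, and $\nabla f$ is $L$-Lipschitz, where $L\ge1$.*

**H 2.2** *There is a minimizer $x^*$ with $\|x_0-x^*\|\le1$.*

The two constants $1$ only fix the scale. If an initial estimate $L_0\le L$ is given, read $L$ as $L/L_0$. Write $G_k=f_k-f(x^*)$ and $\rho_k=\|x_k-x^*\|$. Convexity gives

$$\rho_{k+1}^2\le\rho_k^2-2\alpha_kG_k+\|s_k\|^2,\qquad G_{k+1}\le G_k-\alpha_k(1-\alpha_k\ell_k)\|g_k\|^2. \tag{2.1}$$

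We also use the standard inequalities $\|y_k\|^2\le Ls_k^Ty_k$ and $\|g_k\|^2\le2LG_k$.

**Definition 2.1** *A directional rule chooses each $\alpha_k>0$ in (1.1) as a deterministic function of the reports $(\ell_j,\vartheta_j)$, $j<k$, alone. It is bounded if all its steps are at most some constant $\bar\alpha$.*

**Definition 2.2** *The complexity $N(L,\varepsilon)$ of a rule is the supremum of $\min\{k:G_k\le\varepsilon L\}$ over all problems satisfying H 2.1 and H 2.2, in all dimensions.*

For comparison, we first treat the first two quotients in (1.2). The argument is that of Malitsky and Mishchenko [6, 7].

**Proposition 2.1** *Let $\mu_k$ be the first or second quotient in (1.2), with $\mu_k=0$ if $y_k=0$. Let $L_0=1$, $L_{k+1}=\max(L_k,\mu_k)$ and $\alpha_k=1/(2L_k)$. Then $N(L,\varepsilon)\le\lceil(1+L^2/2)/\varepsilon\rceil$.*

Proof. We have $\|y_k\|/\|s_k\|\le\mu_k\le L$. Convexity gives $g_k^Tg_{k-1}\le\|g_{k-1}\|^2$ and $\alpha_{k-1}g_k^Tg_{k-1}\le G_{k-1}-G_k$. With $\pi_k=\alpha_k^2/\alpha_{k-1}\le\alpha_{k-1}$, it follows that

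$$\|s_k\|^2\le\alpha_k^2\left(\|y_{k-1}\|^2+g_k^Tg_{k-1}\right)\le\tfrac14\|s_{k-1}\|^2+\pi_k(G_{k-1}-G_k).$$

Adding twice this to the first inequality of (2.1), we get

$$\rho_{k+1}^2+\|s_k\|^2+2(\alpha_k+\pi_k)G_k\le\rho_k^2+\|s_{k-1}\|^2+2\pi_kG_{k-1}.$$

Sum over $1\le k\le n$. The values $G_1,\dots,G_n$ receive nonnegative weights of total at least $n/L$. Their weighted sum is at most $\rho_1^2+\|s_0\|^2+2\pi_1G_0\le1+L^2/2$. ∎

We now construct a directional rule. Let $t_0=1/4$ and $t_{i+1}=t_i^2$, so that $t_i=4^{-2^i}$. Given $\Lambda\ge4$, put $p=\lceil\log_2\Lambda\rceil$ and $q=\lceil\Lambda\rceil$. Define finite sequences by concatenation:

$$B_q=(t_q),\qquad B_i=\begin{cases}(t_i,B_{i+1}),&p\le i<q,\\ (B_{i+1},t_i,B_{i+1}),&0\le i<p.\end{cases} \tag{2.2}$$

The second recursion has the shape of the silver schedule [12], with different entries and a different purpose. The length of $B_0$ is $2^p(q-p+2)-1\le4\Lambda^2$. By induction the entries of $B_i$ sum to at most $2t_i$, since $t_i+4t_i^2\le2t_i$.

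Let $\omega(t)=\ln^{(4)}t/\ln^{(5)}t$ when $\ln^{(5)}t\ge1$, and $\omega(t)=2$ for smaller $t$. Then $\omega$ is nondecreasing, $\omega\ge2$ and $\omega=o(\psi)$.

**Algorithm:**

*Step 0. Given $x_0$, put $\Lambda=4$ and $k=0$.*

*Step 1. Begin a stage: form $B_0$ by (2.2) and point to its first entry.*

*Step 2. Stop if $g_k=0$. Otherwise apply (1.1) with $\alpha_k=t/\Lambda$, where $t$ is the entry pointed to.*

*Step 3. If $\ell_k\le\Lambda$, advance the pointer cyclically, increase $k$ and go to Step 2. Otherwise put $\Lambda:=\ell_k^{\omega(\ell_k)}$, increase $k$ and go to Step 1.*

No step is rejected, and $\alpha_k\le1/16$.

## III. COMPLEXITY OF THE ALGORITHM

Call a step *quiet* if $\ell_k\le\Lambda$. By (2.1), a quiet step decreases $f$ by at least $\alpha_k\|g_k\|^2/2$. Let $L\ge4$, and put

$$d=\lceil\log_2\log_2L\rceil,\qquad C=2\cdot12^d.$$

Then $t_d\le1/L$. The rule never sees a gradient norm, but a quiet block bounds one.

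**Lemma 3.1** *Suppose that H 2.1 holds and $\Lambda\ge d$. If a copy of $B_i$ is executed with quiet steps only and decreases $f$ by $\Delta$, then the gradient $\bar g$ at its end satisfies $(t_i/\Lambda)\|\bar g\|^2\le C\Delta$.*

Proof. We prove the bound with $C_i=2\cdot12^{\max(d-i,0)}$ by downward induction. Let the entry $t_i$ be used at the point $x$ with gradient $g$. Put $\alpha=t_i/\Lambda$ and $x'=x-\alpha g$. Then $\alpha\|g\|^2\le2\Delta$.

If $i\ge d$, all steps of the block are at most $1/L$. Such steps satisfy

$$\|g_{k+1}\|^2=\|g_k\|^2-2s_k^Ty_k/\alpha_k+\|y_k\|^2\le\|g_k\|^2,$$

and the claim follows.

If $i<d$, a copy of $B_{i+1}$ leads from $x'$ to the final point $x''$. Put $\Delta'=f(x')-f(x'')$ and $\alpha'=t_{i+1}/\Lambda=\Lambda\alpha^2$. The steps of this copy satisfy $\sum\alpha_k\le2\alpha'$ and $\sum\alpha_k\|g_k\|^2\le2\Delta'$. Hence $\|x''-x'\|\le2\sqrt{\alpha'\Delta'}$ by the Cauchy–Schwarz inequality. By (2.1) and convexity,

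$$f(x')\le f(x)+g^T(x'-x)+\alpha'\|g\|^2,\qquad f(x'')\ge f(x)+g^T(x''-x).$$

Subtraction gives

$$\Delta'\le\alpha'\|g\|^2+2\|g\|\sqrt{\alpha'\Delta'}\le3\alpha'\|g\|^2+\Delta'/2.$$

Thus $\Delta'\le6\alpha'\|g\|^2$. The induction hypothesis gives $\|\bar g\|^2\le6C_{i+1}\|g\|^2$, so $\alpha\|\bar g\|^2\le12C_{i+1}\Delta$. ∎

**Lemma 3.2** *Suppose that H 2.1 and H 2.2 hold, and let $\Phi_k=\rho_k^2+G_k$. There are $O(\ln^{(2)}L)$ stages, and $\Phi_k\le L^{(1+o(1))\psi(L)}$ at the start of each.*

Proof. Let $\lambda_j$ be the quotient that ends stage $j$. Then $4<\lambda_j\le L$ and $\lambda_{j+1}>\lambda_j^2$. This bounds the number of stages and gives $\prod_j\lambda_j\le L^2$.

By (2.1),

$$\Phi_{k+1}\le\Phi_k-2\alpha_kG_k-\alpha_k(1-\alpha_k-\alpha_k\ell_k)\|g_k\|^2. \tag{3.1}$$

So $\Phi_k$ can increase only at the last step of a stage. Let that step have size $\alpha=t_i/\Lambda$, initial gradient $g$ and quotient $\lambda$. An increase requires $\alpha\lambda>1/2$ and is at most $\alpha^2\lambda\|g\|^2$. Let $\Phi$ be the value at the start of the stage. Since $\|g\|^2\le2L\Phi$, every stage multiplies $\Phi$ by at most $L\lambda$. A stage with an increase falls into one of three cases.

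(a) $\Lambda\ge d$ and $i<p$. By (2.2), the step directly follows a quiet copy of $B_{i+1}$ in the same stage. Lemma 3.1 gives $\Lambda\alpha^2\|g\|^2\le C\Phi$, so the factor is at most $1+C\lambda/\Lambda\le C\lambda$.

(b) $i\ge p$. Then $\lambda>\Lambda/(2t_p)\ge4^\Lambda$. Each such stage exponentiates $\Lambda$, so there are $O(\log^*L)=o(\psi(L))$ of them.

(c) $\Lambda<d$. Each stage increases $\ln^{(2)}\Lambda$ by at least $\ln\omega(\Lambda)\ge\ln2$. Put $u=\ln^{(2)}d\sim\ln^{(4)}L$. There are $O(\sqrt u)$ stages with $\ln^{(2)}\Lambda\le\sqrt u$. In the later ones, $\ln\omega(\Lambda)\ge(1-o(1))\ln^{(3)}u$. So this case occurs at most $(1+o(1))u/\ln^{(3)}u=(1+o(1))\psi(L)$ times.

Finally, $\Phi_0\le1+L/2$ and $C^{O(\ln^{(2)}L)}=L^{o(1)}$. Multiplying the factors proves the lemma. ∎

**Theorem 3.1** *As $L\to\infty$, uniformly for $0<\varepsilon\le1$, the Algorithm satisfies*

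$$N(L,\varepsilon)\le L^{(1+o(1))\psi(L)}/\varepsilon.$$

Proof. Let $\bar\Phi$ be the bound of Lemma 3.2. Each quiet copy of $B_0$ contains a step of size $1/(4\Lambda)$. While $G_k>\varepsilon L$, that step decreases $\Phi_k$ by at least $\varepsilon L/(2\Lambda)$, by (3.1). Before the accuracy is reached, a stage therefore has at most $4\Lambda^2\left(1+2\Lambda\bar\Phi/(\varepsilon L)\right)$ steps. There are $O(\ln^{(2)}L)$ stages, and $\Lambda\le L^{\omega(L)}=L^{o(\psi(L))}$. ∎

## IV. LOWER BOUND FOR ALL DIRECTIONAL RULES

We construct reports that have two explanations. One has a moderate Lipschitz constant and forces the rule to take sizeable steps early. The other has a very large constant $L$, and each of those steps multiplies the squared gradient norm by nearly $L$.

Call a finite family of triples $(x_j,g_j,f_j)$ *compatible* if, for all $i,j$,

$$D_{ij}:=f_i-f_j-g_j^T(x_i-x_j)\ge\frac{\|g_i-g_j\|^2}{2L}. \tag{4.1}$$

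These are the interpolation conditions of Taylor, Hendrickx and Glineur [13].

**Definition 4.1** *A script with $m$ phases consists of positive steps $\alpha_0,\dots,\alpha_{n-1}$, marked indices $0=b_1<\dots<b_m<n$, and numbers $\Lambda_1,\dots,\Lambda_m$. With $b_{m+1}=n$, we require*

$$\Lambda_i\ge32,\qquad\Lambda_i\alpha_{b_i}^2\ge32,\qquad\sum_{b_i<k<b_{i+1}}\alpha_k\le\frac1{128\Lambda_i}.$$

*Its report is $(\Lambda_i,0)$ at $b_i$ and $(1,0)$ at every unmarked index. Given $L$, the script has a gap at $a\in(0,1]$ if $La^2\ge16$ and the unmarked steps smaller than $a$ sum to at most $1/L$.*

**Lemma 4.1** *Given a script, let $L\ge128\max_i\Lambda_i$. There is a compatible family, consisting of $(0,0,0)$ and $(x_k,g_k,f_k)$ for $0\le k\le n$, that produces its reports and satisfies*

$$\|x_0\|=1,\qquad x_{k+1}=x_k-\alpha_kg_k,\qquad f_k\ge L/2.$$

*If the script has a gap at $a$, the family and a unit vector $e$ can be chosen so that*

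$$e^Tx_n\ge0,\qquad-e^Tg_n\ge\tfrac L2(La^2/2)^{m/2}, \tag{4.2}$$

*and every triple satisfies*

$$e^Tg_j\le0,\qquad0\le e^T(Lx_j-g_j)\le f_j-\frac{\|g_j\|^2}{2L}. \tag{4.3}$$

Proof. We add one phase at a time. Between phases, let $(x,g,\varphi)$ be the latest triple and $\gamma=\|g\|$. We maintain a unit vector $e$ such that, for all triples so far,

$$\frac L2\le\varphi\le\gamma^2,\qquad-e^Tg\ge\frac\gamma2,\qquad\|g_j\|\le2\gamma,\qquad e^T(x_j-x)\le\frac\gamma L. \tag{4.4}$$

Start with $(0,0,0)$ and $(x_0,Lx_0,L/2)$, where $\|x_0\|=1$, and with $e=-x_0$. Then (4.1) and (4.4) hold. Compatibility with $(0,0,0)$ always gives $f_j\ge\|g_j\|^2/(2L)$.

*Construction of a phase.* Let the phase have marked step $\alpha$, number $\Lambda$ and unmarked steps $h_1,\dots,h_\nu$, where $\nu\ge0$. Choose $\tau$ and $r$ as follows.

- (A) If no gap is assumed, let $\tau=1/(128\Lambda)$ and $r=\nu+1$.
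- (B) If there is a gap at $a$ and all $h_i<a$, let $\tau=1/L$ and $r=\nu+1$.
- (C) If there is a gap at $a$ and some $h_i\ge a$, let $\tau=1/(128\Lambda)$ and let $r$ be the last such index.

In all cases $1/L\le\tau\le1/(128\Lambda)$, $\sum_ih_i\le\tau$ and $\sum_{i>r}h_i\le1/L$.

Put $\kappa=1/32$, $s=-\alpha g$ and $E=\Lambda\|s\|^2$. Definition 4.1 implies $\Lambda\alpha\ge32$, so

$$\varphi\le\gamma^2\le\kappa E,\qquad\alpha\gamma^2\le\kappa E.$$

Take $w$ in a new orthogonal coordinate with $\|w\|^2=\kappa E/\tau$, and let

$$v=\beta e+w,\qquad\beta=\frac{E-\alpha\gamma^2}{\alpha|e^Tg|}.$$

Then $v^Ts=E+g^Ts$, $\beta\ge2\gamma$ and $\beta^2\le4\Lambda E\le\|w\|^2$. Define $z_1=x+s$ and

$$Q(z)=\varphi-\alpha\gamma^2+\tfrac12E+v^T(z-z_1)+\tfrac12\|z-z_1\|^2.$$

The new triples are $(z_i,\hat g_i,\hat f_i)$ for $1\le i\le\nu+1$, where $z_{i+1}=z_i-h_i\hat g_i$. For $i\le r$ they carry the gradient and value of $Q$. For $i>r$ they carry those of $Q(z)+w'^Tz$. Here $w'=0$ in cases (A) and (B). In case (C), $w'$ lies in a further new orthogonal coordinate and

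$$\|w'\|^2=L\|z_{r+1}-z_r\|^2/8.$$

By (1.4), the marked step reports $(\Lambda,0)$. Every unmarked step reports $(1,0)$. This includes step $r$ in case (C), because $w'$ is orthogonal to $z_r$ and $z_{r+1}$.

Explicitly,

$$\hat g_i=c_iv+c_i'w',\qquad z_i=z_1-\xi_iv-\xi_i'w'.$$

Here $c_i=\prod_{j<i}(1-h_j)\ge1-\kappa$. Also $c_i'=0$ for $i\le r$, and $c_i'=\prod_{r<j<i}(1-h_j)\ge c_i$ for $i>r$. The sequences $\xi_i$ and $\xi_i'$ start at zero, are nondecreasing, and are bounded by $\tau$ and $1/L$ respectively.

We have $\tau\|v\|^2\le2\kappa E$ and $\|w'\|^2/L\le\tau\|v\|^2/8\le\kappa E$. Therefore

$$\frac{\|\hat g_i\|^2}L\le3\kappa E,\qquad\hat g_i^T(z_i-z_1)\ge-3\kappa E,\qquad\frac E2-4\kappa E\le\hat f_i-\varphi\le\frac E2. \tag{4.5}$$

In particular $\hat f_i\ge L/2$.

*Two new triples.* If both come from the same quadratic, (4.1) holds because $L\ge1$. Otherwise let $i\le r<k$ and $u=z_k-z_i$. The component along $v$ shows that $\|u\|\ge\|z_{r+1}-z_r\|$, so $\|w'\|^2/L\le\|u\|^2/8$. Hence

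$$D_{ik}=\tfrac12\|u\|^2,\qquad D_{ki}=\tfrac12\|u\|^2-\xi_k'\|w'\|^2\ge\tfrac38\|u\|^2.$$

The right side of (4.1) is $\|u+w'\|^2/(2L)\le(\|u\|^2+\|w'\|^2)/L\le\frac38\|u\|^2$.

*A new triple $i$ and an old triple $j$.* The right side of (4.1) is at most $3\kappa E+4\gamma^2/L\le4\kappa E$. Since $\varphi-f_j-g_j^T(x-x_j)\ge0$,

$$D_{ij}\ge\hat f_i-\varphi-g_j^T(z_i-x)\ge\tfrac12E-4\kappa E-2\alpha\gamma^2-2\tau\beta\gamma\ge\tfrac12E-7\kappa E.$$

Here we used $2\tau\beta\gamma\le\tau\beta^2\le\kappa E$. For the other order,

$$\hat g_i^Ts=c_i(E-\alpha\gamma^2)\ge(1-2\kappa)E,\qquad\hat g_i^T(x-x_j)\ge-\beta\gamma/L\ge-\kappa E.$$

Together with (4.5), $f_j\ge0$ and $\varphi\le\kappa E$, these give

$$D_{ji}=f_j-\hat f_i+\hat g_i^T\big[(z_i-z_1)+s+(x-x_j)\big]\ge\tfrac12E-7\kappa E.$$

Since $\frac12-7\kappa=9\kappa$, the enlarged family is compatible.

*The invariant.* Let $\hat w=w'$ in case (C) and $\hat w=w$ otherwise. Put $e'=-\hat w/\|\hat w\|$ and $\gamma'=\|\hat g_{\nu+1}\|$. In case (C),

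$$\|w'\|^2\ge La^2\|v\|^2/16\ge\|v\|^2.$$

Together with $\|w\|\ge\beta$, this gives $-e'^T\hat g_{\nu+1}\ge\gamma'/\sqrt2$ in every case. Next,

$$\gamma'^2\ge\|w\|^2/2\ge E\ge\max(\hat f_{\nu+1},\gamma^2),\qquad\|\hat g_i\|\le2\gamma'.$$

The $e'$-coordinate vanishes at old points and is nonnegative and nondecreasing along the new ones. Thus (4.4) holds again, with $e'$ and $\gamma'$.

*The case of a gap.* In case (B), $\gamma'^2\ge\kappa LE/2\ge L\gamma^2/2$. In case (C), $\gamma'^2\ge La^2\|v\|^2/32$ and $\|v\|^2\ge E\ge32\gamma^2$. So each phase multiplies $\gamma^2$ by at least $La^2/2$. Since initially $\gamma=L$, (4.2) holds with the vector $e'$ of the last phase.

For this vector, (4.3) is immediate at old triples. At new triples $e'^T\hat g_i\le0$, and $\|\hat w\|^2\le\kappa LE$ together with (4.5) gives

$$0\le e'^T(Lz_i-\hat g_i)\le2\|\hat w\|\le\frac L2+2\kappa E\le\hat f_i-\frac{\|\hat g_i\|^2}{2L}.\qquad∎$$

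The next lemma turns a large gradient into a long delay. It uses the maximum of coordinates of Nemirovski and Yudin [14], smoothed in the manner of [15].

**Lemma 4.2** *Suppose that a directional rule, given the reports of a script, chooses the steps of that script and then $\alpha_n$. Let $\varepsilon<1/2$ and $L\ge128\max_i\Lambda_i$. Then $N(L,\varepsilon)>n$. If the script has a gap at $a$ and*

$$R:=\tfrac12\alpha_nL(La^2/2)^{m/2}\ge3,$$

*then $N(L,\varepsilon)\ge R/3$. If in addition the rule is bounded by $\bar\alpha$, then $N(L,\varepsilon)\ge R^2/(4\bar\alpha L)$.*

Proof. Take the family of Lemma 4.1 and define

$$F(z)=\max_j\Big\{f_j+\frac{\|g_j\|^2}{2L}+g_j^T(z-x_j)\Big\},\qquad f(x)=\min_z\Big\{F(z)+\frac L2\|x-z\|^2\Big\}.$$

The Moreau envelope $f$ satisfies H 2.1. If $z$ attains the minimum, then $\nabla f(x)=L(x-z)$, and this is a convex combination of the slopes of the pieces active at $z$.

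Condition (4.1) says exactly that piece $j$ is active at $x_j-g_j/L$, where its value is $f_j-\|g_j\|^2/(2L)$. Hence $f(x_j)=f_j$ and $\nabla f(x_j)=g_j$. In particular $x^*=0$ is a minimizer with value $0$, and the rule generates $x_0,\dots,x_n$. This proves $N(L,\varepsilon)>n$.

Now assume the gap. By (4.2), $e^Tx_{n+1}\ge R$. We add pieces to $F$ whose values at each $x_j-g_j/L$ are at most $e^T(Lx_j-g_j)$. By (4.3), the interpolation is unaffected.

Let $M=\lfloor R/3\rfloor$ and $\delta=M^{-1/2}$. Replace the line spanned by $e$ by an $M$-dimensional space with orthonormal basis $e_1,\dots,e_M$, so that $e=\delta\sum_ie_i$. Add the pieces

$$L\delta(e_i^Tz-2\delta i),\qquad1\le i\le M.$$

We claim that for $1\le j\le M$ the coordinates $e_i^Tx_{n+j}$, $i\ge j$, share a value of at least $R\delta$. This holds for $j=1$. Assume it for $j$, and let $z=x_{n+j}-g_{n+j}/L$. The original slopes contribute the same nonpositive amount to every $e_i^Tg_{n+j}$. The added piece $i$ contributes between $0$ and $L\delta$. So $e_i^Tz\le e_j^Tz+\delta$ for $i>j$, and piece $i$ lies strictly below piece $j$ at $z$. The coordinates with $i>j$ therefore stay equal and do not decrease, which proves the claim.

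The envelope of the last added piece now gives

$$f(x_{n+j})\ge L\delta(R\delta-2\delta M)-L\delta^2/2\ge L/2,\qquad1\le j\le M.$$

Thus $N(L,\varepsilon)\ge R/3$.

For a bounded rule, add instead the single piece $L\delta e^Tz$ with $\delta=2/R$. Every gradient then satisfies $e^T\nabla f\le L\delta$. So $e^Tx_k\ge R/2$ for $0\le k-n-1\le R^2/(4\bar\alpha L)$. For these $k$, we have $f(x_k)\ge L\delta R/2-L\delta^2/2\ge L/2$. ∎

**Theorem 4.1** *Fix $0<\varepsilon<1/2$. Every directional rule satisfies*

$$\lim_{L\to\infty}\frac{\ln N(L,\varepsilon)}{\ln L}=\infty,\qquad\limsup_{L\to\infty}\frac{\ln N(L,\varepsilon)}{\psi(L)\ln L}\ge\frac12.$$

*For a bounded rule the upper limit is at least $1$.*

Proof. For the first statement, fix $m$ and mark each of the first $m$ steps, reporting $(32\max(1,\alpha_k^{-2}),0)$. This script does not depend on $L$, and it has a gap at $a=1$ for all large $L$. Lemma 4.2 gives $\liminf\ln N/\ln L\ge m/2$, and $m$ is arbitrary.

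For the rest we may assume that $N(L,\varepsilon)\le L^{\psi(L)}$ for all large $L$, since otherwise the upper limit is at least $1$.

*The script.* Take $\Lambda_1\ge32\max(1,\alpha_0^{-2})$ sufficiently large, and define

$$K_i=128\Lambda_i,\qquad T_i=\big\lceil K_i^{\psi(K_i)}\big\rceil,\qquad\Lambda_{i+1}=32K_i^2T_i^2.$$

Put $b_1=0$. At $b_i$ report $(\Lambda_i,0)$. Then report $(1,0)$ until the rule chooses a step of size at least $1/(K_iT_i)$, and call its index $b_{i+1}$. This ensures $\Lambda_{i+1}\alpha_{b_{i+1}}^2\ge32$.

We claim that $b_{i+1}$ exists and is less than $T_i$. Suppose this first fails at $i$. Among the first $T_i$ steps, each phase $j\le i$ has fewer than $T_j$ unmarked steps, and their sum is at most $1/K_j$. These $T_i$ steps thus form a script with $i$ phases. Lemma 4.2 gives $N(K_i,\varepsilon)>T_i$, contrary to our assumption.

*The choice of $L$.* Fix a large $m$ and consider the first $n=b_{m+1}<T_m$ steps. Put $A_j=K_{m+1}^{\,m^j}$. One of the $n+1$ disjoint intervals

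$$[1/A_{j+1},\,1/A_j),\qquad0\le j\le n,$$

contains none of these steps. For such a $j$, take $a=1/A_j$ and $L=A_j^{m-1}$.

The steps smaller than $a$ sum to at most $n/A_{j+1}\le1/L$. Also $La^2\ge16$ and $L\ge K_{m+1}$. So the script has a gap at $a$. Since $\alpha_nL\ge1$ and $La^2/2\ge A_j^{m-4}$,

$$R\ge\tfrac12L^{m(m-4)/(2(m-1))}.$$

By Lemma 4.2, as $m\to\infty$,

$$\frac{\ln N(L,\varepsilon)}{\ln L}\ge\Big(\frac12-o(1)\Big)m, \tag{4.6}$$

and $\frac12$ can be replaced by $1$ for a bounded rule.

*Comparison of $m$ with $\psi(L)$.* Let $\chi(t)=\ln^{(2)}t/\ln^{(5)}t$, which is increasing for large $t$. We have

$$\ln^{(2)}L\le(n+1)\ln m+\ln^{(2)}K_{m+1}\le K_{m+1}.$$

Hence $\psi(L)=\chi(\ln^{(2)}L)\le\chi(K_{m+1})$ for large $m$.

Since $\Lambda_1$ is large, $\ln K_{i+1}/\ln K_i\le3\psi(K_i)\le\ln^{(4)}K_i$. Taking logarithms and summing gives

$$\ln^{(2)}K_{m+1}\le\ln^{(2)}K_1+m\ln^{(5)}K_{m+1}.$$

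Therefore $\psi(L)\le m+o(1)$. As $L\to\infty$ with $m$, the theorem follows from (4.6). ∎

**Example 4.1** The running maximum used in A3 is far from optimal. Let $L_0=1$, $L_{k+1}=\max(L_k,\ell_k)$ and $\alpha_k=1/(2L_k)$. Mark every step and report $(128L_k^2,0)$, so that $128L_k=128^{2^k}$. For $L\ge128^2$ and $\varepsilon<1/2$, Lemma 4.2 gives $N(L,\varepsilon)\ge(L/2)^{m/2}$ with $m=\lfloor\log_2\log_{128}L\rfloor$. The exponent is thus at least of order $\ln\ln L$.

## V. CONCLUSION

The three Lipschitz estimates used in [1] behave differently once the line search is removed from the gradient method. On smooth convex problems the first two give complexity $O(L^2/\varepsilon)$. No deterministic use of the third alone, or with the scalar modified secant correction, gives a polynomial bound. For fixed $0<\varepsilon<1/2$, Theorems 3.1 and 4.1 give

$$\min_{\text{bounded directional rules}}\ \limsup_{L\to\infty}\frac{\ln N(L,\varepsilon)}{\psi(L)\ln L}=1.$$

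When unbounded steps are allowed, the optimal constant lies in $[1/2,1]$, and we have not determined it. The lower bound lets the dimension grow with $L$. It does not cover randomized rules or conjugate gradient directions with $\beta_k\ne0$. The Algorithm uses extremely small steps and assumes exact arithmetic, so its role is to show that the lower bound is attained.
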